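\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\SetKwInput{KwInput}{Input}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]

\def\sE{\mathbb{E}}\def\sP{\mathbb{P}}\def\sQ{\mathbb{Q}}\def\sR{\mathbb{R}}\def\sN{\mathbb{N}}
\def\cA{\mathcal{A}}\def\cD{\mathcal{D}}\def\cE{\mathcal{E}}\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}\def\cJ{\mathcal{J}}\def\cK{\mathcal{K}}\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}\def\cN{\mathcal{N}}\def\cO{\mathcal{O}}\def\cR{\mathcal{R}}\def\cV{\mathcal{V}}
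\def\d{\mathrm{d}}\def\eps{\varepsilon}
\def\Reg{\mathrm{Reg}}\def\Loss{\mathrm{Loss}}\def\one{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The optimal regret constant for continuous-time linear-quadratic reinforcement learning with an unknown number of episodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Szpruch, Treetanthiploet and Zhang showed that two entropy-regularised algorithms learn a scalar finite-horizon linear-quadratic (LQ) problem with regret $\cO(\sqrt N)$ over $N$ episodes, up to logarithmic factors. We remove these factors and determine the leading constant. We construct one algorithm that uses the same Gaussian policies, knows neither $N$ nor a bound on the drift parameter $\theta$, and has regret at most $(\gamma_\star\kappa(\theta)+o(1))\sqrt N$. Here $\kappa$ is explicit, and $\gamma_\star$ is a universal number, given by a variational formula, with $2.16<\gamma_\star<2.27$. For the controllable regulator with constant coefficients, we prove that $\gamma_\star\kappa(\theta)$ is exactly the local minimax constant among all algorithms that do not know $N$. In the same setting, knowledge of $N$ lowers $\gamma_\star$ to $2$, while the two original algorithms have a constant of at least $(4/\sqrt3)\kappa(\theta)\approx2.31\kappa(\theta)$ under every schedule of the regularising weight.

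\medskip\noindent\textbf{Key words.}
Continuous-time reinforcement learning, linear-quadratic, entropy regularisation, anytime regret, local minimax constant

\medskip\noindent\textbf{AMS subject classifications.} 62L05, 49N10, 93E35, 62C20

\section{Introduction}

An agent who controls an unknown system pays for two things: deviations from the best known policy, which produce information, and the errors that remain in its estimates. In linear-quadratic reinforcement learning (LQ-RL), the two costs balance when the regret grows like the square root of the amount of data. Many different algorithms reach this order. To decide which of them is optimal, one has to compare leading constants.

\paragraph{Entropy schedules and the leading constant.}
Adding an entropy term to an LQ control problem makes its optimal policy Gaussian, with variance proportional to the regularising weight \cite{WZZ}. Szpruch, Treetanthiploet and Zhang \cite{STZ} built two episodic learning algorithms on this fact, one with an exploration reward and one with a proximal policy update. For suitable schedules of the weight, their main theorems bound the expected regret by $C\sqrt N\ln N$ and $C\sqrt N(\ln N)\ln\ln N$ respectively, with unspecified $C$. Both algorithms are \emph{anytime}: they do not use the number $N$ of episodes.

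This leaves two questions. A) What is the smallest regret, to first order, of an anytime algorithm? B) Can it be reached by tuning the regularising weight?

\paragraph{Main contributions.}
We work in the scalar model of \cite{STZ}.
\begin{itemize}
\item We give an anytime algorithm with regret at most $(\gamma_\star\kappa(\theta)+o(1))\sqrt N$, together with the corresponding uniform bound on compact parameter sets (Theorem \ref{thm:upper}). It needs no prior bound on $\theta$ and no restriction on the mesh of the execution grid. The number $\gamma_\star$ is the long-run value of a Gaussian regression control problem, and lies between $2.16$ and $2.27$ (Proposition \ref{prop:gamma}).
\item For the controllable regulator with constant coefficients, no anytime algorithm has a smaller local minimax constant, even if it adapts within episodes (Theorem \ref{thm:lower}). Thus $\gamma_\star$ cannot be lowered in Theorem \ref{thm:upper}. With $N$ known, the optimal constant is $2\kappa(\theta)$.
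\item In the same setting the answer to B) is negative. Under every schedule, both algorithms of \cite{STZ} have a constant of at least $(4/\sqrt3)\kappa(\theta)$, and $4/\sqrt3>\gamma_\star$ (Theorem \ref{thm:plugin}).
\end{itemize}

\paragraph{Related works.}
For episodic continuous-time models, \cite{STZ0} obtains regret $\cO(\sqrt N\ln N)$ with a phased algorithm. Regret is polylogarithmic when the optimal policy is known to excite the system \cite{BGHZ,STZ0}. For the discrete-time regulator, lower bounds of square-root order appear in \cite{SF,ZS}, and \cite{Liu} classifies the local minimax rates of structured models. Wang and Janson compute the exact asymptotic regret of one particular algorithm \cite{WJ1}, and prove a square-root bound in probability without logarithms \cite{WJ2}. The closest work on constants is \cite{Gradina}. It treats a repeated decision problem without state, in which only injected noise is informative. It finds the sharp constant for a known horizon, and shows that a decaying noise variance loses a factor $\sqrt2$. None of these works identifies the optimal anytime constant for LQ-RL. In our model changes of the mean policy are informative too, and this is why the anytime constant is the value of a stochastic control problem.

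Several of our ideas have precedents. The control of a regression with unknown slope and intercept, and the role of the spread of past actions as information, go back to \cite{LR,KZ}. Diffusion limits of sequential experiments are studied in \cite{KW}. For prediction with two experts, \cite{HLPR} finds an anytime constant that exceeds the fixed-horizon one. Geometric restarts are standard (see \cite{BK}), and we borrow the random shift of their phase from online search \cite{KRT}.

\paragraph{Organisation of the paper:}
Section \ref{sec:main} states the results. Section \ref{sec:gamma} bounds $\gamma_\star$, Section \ref{sec:upper} analyses the algorithm, and Section \ref{sec:lower} proves the lower bounds. Appendix \ref{app} proves three technical lemmas.

\paragraph{Notation:}
$\cN(\mu,v)$ is the normal law with mean $\mu$ and variance $v$, and $\Rightarrow$ denotes convergence in law. The symbols $\cO_P$ and $o_P$ denote orders in probability. An order estimate for a function $\psi(t,x)=\psi_1(t)x+\psi_0(t)$ refers to $\|\psi_1\|_\infty+\|\psi_0\|_\infty$. The constant $C$ may change from line to line, and never depends on the number of episodes.

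\section{Problem formulation and main results}\label{sec:main}

\subsection{LQ-RL with Gaussian policies}

\paragraph{LQ control.}
Let $T>0$, $x_0\in\sR$ and $\theta=(A,B)^\top\in\sR^2$. In episode $m$ the state follows
\begin{equation}\label{eq:state}
\d X^m_t=(AX^m_t+Ba^m_t)\,\d t+\sigma_t\,\d W^m_t,\quad t\in[0,T];\qquad X^m_0=x_0,
\end{equation}
where the $W^m$ are independent Brownian motions. The cost of an episode is
\[
\int_0^T\big(Q_tX_t^2+2S_tX_ta_t+R_ta_t^2+2p_tX_t+2q_ta_t\big)\,\d t+MX_T^2+2\bar mX_T .
\]
Only $\theta$ is unknown. The following condition is in force throughout.

\begin{Assumption}\label{H1}
The functions $\sigma,Q,S,R,p,q$ are continuous, $\sigma,R>0$, $Q-S^2/R\ge0$, $M\ge0$ and $\bar m\in\sR$. At least one of $M$, $\bar m$, $Q-S^2/R$, $p-Sq/R$ is not identically zero.
\end{Assumption}

This is the standing condition of \cite{STZ}. The last sentence only removes the trivial case in which the known policy $-(Sx+q)/R$ is optimal for every $\theta$. By \cite[Chapter 6]{YZ}, the equations
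\begin{equation}\label{eq:riccati}
\begin{aligned}
\dot P+2AP+Q-(BP+S)^2/R&=0,& P_T&=M,\\
\dot\eta+A\eta+p-(BP+S)(B\eta+q)/R&=0,&\eta_T&=\bar m
\end{aligned}
\end{equation}
have a unique solution $(P^\theta,\eta^\theta)$ on $[0,T]$, and the optimal policy is
\[
\phi^\theta(t,x)=K^\theta_tx+k^\theta_t,\qquad K^\theta=-(BP^\theta+S)/R,\qquad k^\theta=-(B\eta^\theta+q)/R .
\]
We write $X^\theta$ for the optimally controlled state.

\paragraph{Policies, algorithms and regret.}
The entropy-regularised problem with model parameter $\vartheta$ and weight $\varrho$ has the optimal policy $\nu^\vartheta_\varrho(t,x)=\cN(\phi^\vartheta(t,x),\varrho/(2R_t))$. We allow $\varrho=0$. As in \cite{STZ}, to \emph{execute} $\nu^\vartheta_\varrho$ on a grid $\pi$ of $[0,T]$ means to apply
\[
a_t=\phi^\vartheta(t,X_t)+\sqrt{\varrho/(2R_t)}\,\xi_t,
\]
where $\xi$ takes a fresh standard normal value on each interval of $\pi$.

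Our lower bounds cover a larger class. An \emph{algorithm} $\cA$ specifies $a^m_t$ as a measurable function of $t$, an independent random seed, the earlier episodes and $X^m_{\cdot\wedge t}$. We require $a^m$ to be square integrable in time along every continuous path. We also require that \eqref{eq:state} has, for each $\theta$, a weak solution with $\sE_\theta\int_0^T|a^m_t|^2\d t<\infty$. The laws $\sP_\theta$ of finitely many episodes are then equivalent, with densities given by Girsanov's formula \cite[Chapter 7]{LS}.

Let $\Reg_\theta(N)$ be the expected cost of the first $N$ episodes minus $N$ times the optimal expected cost. This is the expected regret of \cite{STZ}. The \emph{local regret constant} of $\cA$ at $\theta^\star=(A^\star,B^\star)^\top$ is
\[
\mathsf C(\cA,\theta^\star)=\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\ \sup_{|\theta-\theta^\star|\le\delta}\frac{\Reg_\theta(N)}{\sqrt N}.
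\]
Some supremum is needed here, since the algorithm that always applies $\phi^{\theta^\star}$ has no regret at $\theta^\star$.

\paragraph{The system constant.}
Let $\cD$ be the closed set of those $\theta$ for which $K^\theta$ is constant in time and $k^\theta\equiv0$. On $\cD$, optimal trajectories reveal only $A+BK^\theta$. Put $g^\theta(t,x)=-(P^\theta_tx+\eta^\theta_t)/R_t$ and
\begin{equation}\label{eq:kappa}
\alpha(\theta)=\sE\int_0^TR_t\,g^\theta(t,X^\theta_t)^2\,\d t,\qquad
\beta(\theta)=\sE\int_0^T\frac{g^\theta(t,X^\theta_t)^2}{\sigma_t^2}\,\d t,\qquad
\kappa(\theta)=\frac{\alpha(\theta)}{\sqrt{\beta(\theta)}}\,\one_\cD(\theta).
\end{equation}
The functions $\alpha,\beta$ are continuous and positive (Lemma \ref{lem:reg}), so $\kappa$ is upper semicontinuous. The exact lower bounds concern the standard regulator.

\begin{Assumption}\label{H2}
The coefficients $\sigma,Q,S,R$ are constant, $p=q=\bar m=0$, and $M>0$.
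\end{Assumption}

Under (H.\ref{H2}), a parameter with $B\ne0$ lies in $\cD$ if and only if $P^\theta\equiv M$, that is, $2AM+Q=(BM+S)^2/R$. On this parabola,
\[
\kappa(\theta)=\sigma M\Big(\sE\int_0^T|X^\theta_t|^2\,\d t\Big)^{1/2}.
\]
For example, $\kappa=1$ at $(A,B)=(0,1)$ when $\sigma=Q=R=M=1$, $S=0$, $x_0^2=1/2$ and $T=2$.

\subsection{A Gaussian regression problem}

The universal constant comes from the following problem. An agent chooses a point $u$, observes $c+bu$ in white noise, and pays $(u-b)^2$. Both the slope $b$ and the intercept $c$ are unknown.

\begin{Definition}\label{def:simple}
Let $L>1$. A \emph{simple strategy} on $[1,L]$ is a grid $1=s_0<\dots<s_J=L$ together with bounded continuous functions $F_j:\sR^{j-1}\to\sR$, $1\le j\le J$. Let $b,c,\zeta_1,\dots,\zeta_J$ be independent standard normal variables, let $\Delta_j=s_j-s_{j-1}$, and set
\begin{equation}\label{eq:simple}
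u_j=F_j(y_1,\dots,y_{j-1}),\qquad y_j=\Delta_j(c+bu_j)+\sqrt{\Delta_j}\,\zeta_j,\qquad u(s)=u_j\ \text{ for }s\in(s_{j-1},s_j].
\end{equation}
The cost of the strategy is $\cJ(u)=\sE\int_1^L(u(s)-b)^2s^{-1/2}\,\d s$. Let $\cV(L)$ be the infimum of these costs, and define
\begin{equation}\label{eq:gamma}
\gamma_\star=\liminf_{L\to\infty}\frac{2\,\cV(L)}{\ln L}.
\end{equation}
\end{Definition}

Section \ref{sec:general} shows that the lower limit is in fact a limit.

\begin{Proposition}\label{prop:gamma}
We have $\sqrt{14/3}\le\gamma_\star\le\frac{517}{312}\sqrt{15/8}$. In particular, $2.16<\gamma_\star<2.27$.
\end{Proposition}

\subsection{The optimal regret constant}

The first theorem replaces the bounds of \cite{STZ} by one with no logarithm and a specified constant.

\begin{Theorem}\label{thm:upper}
Suppose (H.\ref{H1}) holds, and let $\pi$ be any grid of $[0,T]$. There is an algorithm $\cA_\star$, which executes a policy of the form $\nu^{\vartheta}_{\varrho}$ on $\pi$ in every episode, such that for every compact $\cK\subset\sR^2$,
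\[
\limsup_{N\to\infty}\ \sup_{\theta\in\cK}\frac{\Reg_\theta(N)}{\sqrt N}\le\gamma_\star\max_{\theta\in\cK}\kappa(\theta).
\]
In particular, $\mathsf C(\cA_\star,\theta^\star)\le\gamma_\star\kappa(\theta^\star)$ for all $\theta^\star\in\sR^2$.
\end{Theorem}

The second theorem shows that the order is optimal on all of $\cD$, and that the constant is optimal for the controllable regulator.

\begin{Theorem}\label{thm:lower}
Suppose (H.\ref{H1}) holds.
\begin{enumerate}[(1)]
\item For every $\theta^\star\in\cD$ and every algorithm $\cA$, $\mathsf C(\cA,\theta^\star)\ge\frac14\big(\alpha(\theta^\star)\min_tR_t\sigma_t^2\big)^{1/2}>0$.
\item If (H.\ref{H2}) holds and $B^\star\ne0$, then
\[
\min_{\cA}\mathsf C(\cA,\theta^\star)=\mathsf C(\cA_\star,\theta^\star)=\gamma_\star\kappa(\theta^\star).
\]
\item Under the conditions of (2), if the algorithm may depend on $N$, then
\[
\lim_{\delta\downarrow0}\ \liminf_{N\to\infty}\ \inf_{\cA}\sup_{|\theta-\theta^\star|\le\delta}\frac{\Reg_\theta(N)}{\sqrt N}=2\kappa(\theta^\star),
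\]
and the same holds with $\limsup$ in place of $\liminf$.
\end{enumerate}
\end{Theorem}

To answer question B), we single out the feature that the two algorithms of \cite{STZ} share.

\begin{Definition}\label{def:plugin}
Assume (H.\ref{H2}). Fix a compact set $\Theta$ and a nondegenerate Gaussian prior on $\theta$ with mean $\theta_0$. For $j\ge1$, let $\theta_j\in\Theta$ be an estimate based on the first $j$ episodes, equal to the posterior mean whenever that mean lies in $\Theta$. A \emph{plug-in algorithm} applies
\[
a^m_t=K^m_tX^m_t+\lambda_m\xi^m_t,\qquad K^m=\sum_{j=0}^{m-1}w_{mj}K^{\theta_j},
\]
with deterministic weights $w_{mj}\ge0$, $\sum_jw_{mj}=1$. The number $\lambda_m\ge0$ and the grid of the execution noise $\xi^m$ may depend on the earlier episodes.
\end{Definition}

Algorithm 1 of \cite{STZ} is the case $w_{m,m-1}=1$, under any schedule, even a data-driven one. Algorithm 2 of \cite{STZ} updates $K^{m+1}=h_mK^{\theta_m}+(1-h_m)K^m$ from $K^1=K^{\theta_0}$, where $h_m\in[0,1]$ is determined by the schedule. It is therefore a plug-in algorithm under any deterministic schedule.

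\begin{Theorem}\label{thm:plugin}
Suppose (H.\ref{H1}) and (H.\ref{H2}) hold, $\theta^\star\in\operatorname{int}\Theta$ and $B^\star\neq0$. Then every plug-in algorithm $\cA$ satisfies $\mathsf C(\cA,\theta^\star)\ge\frac4{\sqrt3}\kappa(\theta^\star)$. Hence $\mathsf C(\cA,\theta^\star)>\mathsf C(\cA_\star,\theta^\star)$ if $\theta^\star\in\cD$.
\end{Theorem}

\subsection{Discussions}

\paragraph{Outline of the proofs.}
Near $\theta^\star\in\cD$, an algorithm with regret $\cO(\sqrt n)$ after $n$ episodes can learn $A+BK^{\theta^\star}$ at scale $n^{-1/2}$, but $B$ only at scale $n^{-1/4}$. The two rescaled parameters play the roles of $c$ and $b$. For the upper bound, a block of about $Ln$ episodes imitates a simple strategy. Blocks of geometrically growing size are then concatenated with a random phase, and averaging over the phase produces the weight $s^{-1/2}$ in $\cJ$. For the lower bound, an exact time change turns any algorithm into a strategy for the regression problem.

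\paragraph{Why tuning the weight is not enough.}
Identity \eqref{eq:identity} below splits the loss into the information gathered and the squared error of the \emph{average} of all past actions. This suggests that when the estimate moves, the agent should go beyond it for a while, so that the average catches up. The deviation also yields information. An exploration reward centres the policy at the estimate, and a proximal update lags behind it. Theorem \ref{thm:plugin} quantifies the resulting loss.

\paragraph{Scope.}
We have no closed form for $\gamma_\star$. The algorithm $\cA_\star$ is built from near-minimisers in \eqref{eq:gamma}, and its guarantee is asymptotic. At points of $\cD$ not covered by Theorem \ref{thm:lower}(2), our bounds agree only up to a constant factor. Outside $\cD$ we claim regret $o(\sqrt N)$, and do not pursue the logarithmic rates of \cite{BGHZ}.

\section{Proof of Proposition \ref{prop:gamma}}\label{sec:gamma}

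We first enlarge the class of strategies. A \emph{weak strategy} consists of a filtered probability space $(\Omega,(\cF_s)_{s\in[1,L]},\sQ)$, an $(\cF_s)$-Brownian motion $Y$ with $Y_1=0$, and a progressive process $u$ such that $\int_1^Lu_s^2\,\d s$ is bounded by a constant. Its cost $\cJ(u)$ is computed under the probability measure on $\sR^2\times\Omega$ with density
\begin{equation}\label{eq:density}
\cE^u=\exp\Big(\int_1^L(c+bu_s)\,\d Y_s-\frac12\int_1^L(c+bu_s)^2\,\d s\Big)
\end{equation}
relative to $\cN(0,1)^{\otimes2}\otimes\sQ$. Under this measure $Y$ has drift $c+bu$. Simple strategies are special cases, with $y_j=Y_{s_j}-Y_{s_{j-1}}$. The next lemma is proved in Appendix \ref{app}.

\begin{Lemma}\label{lem:weak}
Every weak strategy satisfies $\cJ(u)\ge\cV(L)$.
\end{Lemma}

For a weak strategy, put
\[
\bar u_s=\frac1s\int_1^su_r\,\d r,\qquad w_s=u_s-\bar u_s,\qquad I_s=1+\int_1^su_r^2\,\d r-s\bar u_s^2 .
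\]
Then $\d\bar u_s=w_s\,\d s/s$ and $\d I_s=w_s^2\,\d s$. By Bayes' formula, $(c,b)$ is Gaussian given $\cF_s$, with precision matrix $\mathrm{Id}+\int_1^s(1,u_r)^\top(1,u_r)\,\d r$. So $b$ has conditional variance $1/I_s$, and conditional covariance $-\bar u_s/I_s$ with $c$. We denote its conditional mean by $\hat b_s$. Expanding the squares gives
\begin{equation}\label{eq:identity}
1+b^2+\int_1^s(u_r-b)^2\,\d r=I_s+s(\bar u_s-b)^2 .
\end{equation}
Taking expectations,
\begin{equation}\label{eq:R}
\cR(s):=2+\sE\int_1^s(u_r-b)^2\,\d r=\sE\Big[I_s+\frac s{I_s}+s(\hat b_s-\bar u_s)^2\Big]\ge2\sqrt s .
\end{equation}

\begin{proof}[Proof of the lower bound in Proposition \ref{prop:gamma}]
Fix a simple strategy, and let $(\cF_s)$ be generated by $Y$. The Kalman--Bucy filter gives $\d\hat b_s=(w_s/I_s)\,\d\hat W_s$ for a Brownian motion $\hat W$. Set
\[
y=I/\sqrt s,\qquad z=\sqrt I\,(\hat b-\bar u),\qquad v=w\sqrt{s/I},\qquad f(y,z)=y+(1+z^2)/y .
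\]
Then $\cR(s)=\sqrt s\,\sE f(y_s,z_s)$, and
\[
\d y=y\big(v^2-\tfrac12\big)\frac{\d s}s,\qquad \d z=\big(\tfrac12zv^2-yv\big)\frac{\d s}s+\frac{v}{\sqrt s}\,\d\hat W .
\]
Let $\gamma_0=\sqrt{14/3}$, and define
\[
\chi(z)=\frac1{30}\begin{cases}1+6z^2+4|z|^3,&|z|\le1,\\ 18z^2-12|z|+5,&|z|\ge1,\end{cases}
\qquad V(y,z)=\frac{2(\chi(z)-1)}y+2y-2\gamma_0\ln y .
\]
The function $\chi$ is $C^2$, and $0<\chi\le1+z^2$. Put $\Psi=z^2+\chi$ and $G=2+\chi''+z\chi'-2\chi$. By It\^o's formula, $V(y_s,z_s)$ has drift $D_s\,\d s/s$, where
\begin{equation}\label{eq:hjb}
D+f-\gamma_0=v^2\Big(\frac Gy+2y-2\gamma_0\Big)-2v\chi'+\frac\Psi y
\ \ge\ v^2\Big(\frac Gy+\Big(2-\frac{\chi'^2}\Psi\Big)y-2\gamma_0\Big).
\end{equation}
The right-hand side is nonnegative provided that $G>0$ and $G\,(2-\chi'^2/\Psi)\ge\gamma_0^2$. By symmetry it suffices to check this for $z\ge0$.

We have $G=(35+12z+2z^3)/15$ on $[0,1]$ and $G=(43+6z)/15$ on $[1,\infty)$. Hence
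\[
\frac{1125}2\Big[\Big(2G-\frac{14}3\Big)\Psi-G\chi'^2\Big]=
\begin{cases}z\,(30-210z+593z^2-234z^3+96z^4-4z^5-12z^6),&0\le z\le1,\\
396z^3-1326z^2+1347z-158,&z\ge1.\end{cases}
\]
Since $593-234z+80z^2\ge439$ on $[0,1]$, the first expression is at least $z(30-210z+439z^2)$. The second is at least $z(396z^2-1326z+1189)$. Both quadratics have negative discriminant, so \eqref{eq:hjb} is nonnegative.

As $u$ is bounded, $y$ is bounded above and away from zero on $[1,L]$, and $z$ has bounded second moments. The stochastic integral in It\^o's formula is therefore a martingale, and
\[
\sE V(y_L,z_L)-V(1,0)+\int_1^L\cR(s)s^{-3/2}\,\d s\ge\gamma_0\ln L .
\]
Moreover $V\le2f+C$ for an absolute constant $C$. Integration by parts gives
\[
\frac{2\cR(L)}{\sqrt L}+\int_1^L\cR(s)s^{-3/2}\,\d s=4+2\cJ(u).
\]
Thus $2\cV(L)\ge\gamma_0\ln L-C$ for all $L$.
\end{proof}

\begin{proof}[Proof of the upper bound in Proposition \ref{prop:gamma}]
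We let the agent discard information, so that its knowledge of $b$ grows at a deterministic rate.

\emph{Step 1: removing the intercept.}
Let $W,W'$ be Brownian motions on $[0,\infty)$, with $b,W,W'$ independent, and take $c=-W_1$. The observation is
\[
Y_s=\int_1^s(c+bu_r)\,\d r+W_s-W_1=cs+bs\bar u_s+W_s .
\]
Therefore
\[
\d\tilde Y_s:=\d Y_s-Y_s\,\d s/s=bw_s\,\d s+\d\tilde W_s,\qquad\text{where }\ \d\tilde W_s=s\,\d(W_s/s).
\]
By time inversion, $\tilde W$ is a Brownian motion in its own filtration. The agent may choose $w$ freely, and then $u_s=w_s+\int_1^sw_r\,\d r/r$.

\emph{Step 2: an uncontrolled signal.}
Let $y_*=\sqrt{15/8}$. Let $\iota_s=y_*\sqrt s$ for $s\ge2$, and let $\iota$ be affine on $[1,2]$ with $\iota_1=1$. Consider the signal
\[
\d H_s=b\,\dot\iota_s\,\d s+\sqrt{\dot\iota_s}\,\d W^\circ_s,\qquad H_1=0,
\]
where $W^\circ$ is a Brownian motion independent of $b$. Let $v$ be progressive for the filtration of $H$, with $|v|\ge1$ and $\sE\int_1^Lv^2\d s<\infty$. We claim that $w=v\sqrt{\dot\iota}$ satisfies
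\begin{equation}\label{eq:claim}
\cV(L)\le\sE\int_1^L(u_s-b)^2s^{-1/2}\,\d s .
\end{equation}
The right-hand side is continuous in $v\in L^2$. So we may assume that $v$ is a bounded adapted step process with $|v|\ge1$, because projecting an approximation onto $\{|v|\ge1\}$ at most doubles its error.

For such $v$ the agent can generate the signal, one interval at a time, by
\[
\d H=\sqrt{\dot\iota}\,\big(v^{-1}\d\tilde Y+\sqrt{1-v^{-2}}\,\d W'\big).
\]
L\'evy's characterisation, applied in the filtration of $(b,\tilde W,W')$, shows that $(b,H)$ has the required law. The resulting $u$ is a bounded non-anticipating function of $(Y,W')$. By Girsanov's theorem it is a weak strategy, and Lemma \ref{lem:weak} gives \eqref{eq:claim}.

\emph{Step 3: a feedback rule.}
Given $H$ up to time $s$, the slope $b$ has mean $\check b_s=H_s/\iota_s$ and variance $1/\iota_s$. Also $\d\check b=\sqrt{\dot\iota}\,\iota^{-1}\d\check W$, where $\check W$ is the innovation Brownian motion. Take $v=1$ on $[1,2]$. For $s\ge2$, put $a_*=\sqrt{y_*/2}$ and
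\[
x=s^{1/4}(\check b-\bar u),\qquad z=1+\frac{|x|}{4a_*},\qquad v=\sgn(x)\Big(z-1+\frac1z\Big),
\]
with $\sgn(0)=1$. Then $|v|\ge1$ and $w=a_*s^{-1/4}v$. In the time $\ln s$, the process $x$ has drift $x/4-a_*v=-a_*\sgn(x)/z$ and variance rate $1/(2y_*)$. A scalar equation with additive noise and bounded measurable drift has a unique strong solution \cite{Zvonkin}, so the rule is well defined. It gives
\[
\sqrt s\,\sE(u_s-b)^2=a_*^2\,\sE\big(z_s^{-1}-3(z_s-1)\big)^2+1/y_* .
\]

The diffusion $x$ is ergodic, with invariant density proportional to $z^{-8y_*^2}=z^{-15}$. Under this law $z$ has density $14z^{-15}$ on $[1,\infty)$, and so
\[
\sE\big(z^{-1}-3(z-1)\big)^2=\frac78-\frac6{15}+\frac9{78}=\frac{307}{520}.
\]
At $s=2$ the law of $x$ is Gaussian, so it has a bounded density relative to the invariant law. The $L^1$ ergodic theorem and \eqref{eq:claim} now yield $\gamma_\star\le\frac{307}{520}y_*+2/y_*=\frac{517}{312}y_*$.
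\end{proof}

\section{Regret analysis of the optimal algorithm}\label{sec:upper}

\subsection{Estimates for a fixed policy}

The two lemmas of this subsection are proved in Appendix \ref{app}.

\begin{Lemma}\label{lem:reg}
Suppose (H.\ref{H1}) holds, and put $h^m_t=a^m_t-\phi^\theta(t,X^m_t)$.
\begin{enumerate}[(1)]
\item $\Reg_\theta(N)=\sE_\theta[\Loss_\theta(N)]$, where $\Loss_\theta(N)=\sum_{m\le N}\int_0^TR_t|h^m_t|^2\,\d t$.
\item The map $\theta\mapsto(K^\theta,k^\theta)$ is $C^2$ for the supremum norm, and $\alpha,\beta$ are continuous and positive. At $\theta^\star\in\cD$, the derivative of $\phi^\theta$ in the direction $(-K^{\theta^\star},1)^\top$ is $g^{\theta^\star}$.
\item Let $X^{\theta,m}$ be the copy of $X^\theta$ driven by $W^m$. Locally uniformly in $\theta$,
\[
|X^m_t-X^{\theta,m}_t|^2\le Ct\int_0^T|h^m_r|^2\,\d r .
\]
Let $N\to\infty$, $\theta\to\theta^\star$ and $\Reg_\theta(N)/N\to0$, where the algorithm may vary with $N$. Then, for every $\psi(t,x)$ quadratic in $x$ with bounded coefficients,
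\[
\frac1N\sum_{m\le N}\int_0^T\psi(t,X^m_t)\,\d t\to\sE\int_0^T\psi(t,X^{\theta^\star}_t)\,\d t\quad\text{in }L^1 .
\]
\end{enumerate}
\end{Lemma}

For $\psi(t,x)=\psi_1(t)x+\psi_0(t)$, let $\|\psi\|_\circ^2=\int_0^T(\psi(t,x_0)^2+t\psi_1(t)^2)\,\d t$. Define
\[
\omega(\vartheta)=\min_{K\in\sR}\|\phi^\vartheta-Kx\|_\circ^2,
\]
and let $\bar K(\vartheta)$ be the minimiser. Both functions are continuous, and $\omega$ vanishes exactly on $\cD$.

In this section $\Theta$ is a closed ball centred at $0$, and $\Pi$ is the projection onto it. With $Z=(X,a)^\top$, the least-squares estimate from a group of episodes is
\[
\theta^{\rm ls}=\Big(\sum_m\int_0^T\sigma_t^{-2}Z^m_t(Z^m_t)^\top\d t\Big)^{-1}\sum_m\int_0^T\sigma_t^{-2}Z^m_t\,\d X^m_t .
\]
We set $\theta^{\rm ls}=0$ if the matrix is singular.

\begin{Lemma}\label{lem:ls}
Let $\theta,\vartheta\in\Theta$, and let $\varrho\ge0$ range over a bounded set. Execute $\nu^\vartheta_\varrho$ for $\ell$ episodes, and put $\Gamma=\sE_\theta\int_0^T\sigma_t^{-2}Z_tZ_t^\top\d t$.
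\begin{enumerate}[(1)]
\item Each episode has regret at most $(C|\vartheta-\theta|+\sqrt{\varrho T/2})^2$. For affine $\psi$, $\sE_\theta\int_0^T\psi(t,X_t)^2\d t\le C\|\psi\|_\circ^2$.
\item If $\omega(\vartheta)+\varrho>0$, then $\Gamma$ is invertible and $\sE_\theta|\Pi\theta^{\rm ls}-\theta|^4\le C\big(\ell(\omega(\vartheta)+\varrho)\big)^{-2}$.
\item Along any sequence of data as in (2) with $\ell\to\infty$, $\sqrt\ell\,\Gamma^{1/2}(\theta^{\rm ls}-\theta)\Rightarrow\cN(0,\mathrm{Id})$.
\end{enumerate}
\end{Lemma}

\subsection{Analysis of one block}

Let $\bar\mu=T/\int_0^T(R_t\sigma_t^2)^{-1}\d t$. Given a simple strategy, set $s_{-1}=0$, $\Delta_0=1$ and $F_0=0$. Algorithm \ref{alg:block} describes a block of at least $\lceil Ln\rceil$ episodes. Each estimate in it uses only the episodes of its own line.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\KwInput{a scale $n\in\sN$, a ball $\Theta$, and a simple strategy on $[1,L]$.}
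Execute $\nu^0_1$ for $\lceil n^{1/3}\rceil$ episodes, and set $\tilde\theta=\Pi\theta^{\rm ls}$.\;
\eIf{$\omega(\tilde\theta)>n^{-1/5}$}{
Execute $\nu^{\tilde\theta}_0$ for $\lceil n^{4/5}\rceil$ episodes, and set $\hat\theta=\Pi\theta^{\rm ls}$.\;
Execute $\nu^{\hat\theta}_0$ for $\lceil Ln\rceil$ episodes.\;
}{
Set $\eps=(n\beta(\tilde\theta))^{-1/4}$, $e=(-\bar K(\tilde\theta),1)^\top$, $\ell=\lceil n^{2/3}\rceil$ and $\varrho=2\bar\mu/(T\ell\eps^2)$.\;
Execute $\nu^{\tilde\theta}_\varrho$ for $\ell$ episodes (the \emph{probing stage}), and set $\hat\theta=\Pi\theta^{\rm ls}$.\;
\For{$j=0,\dots,J$}{
Set $u_j=F_j(y_1,\dots,y_{j-1})$ and $\vartheta_j=\hat\theta+\eps u_je$.\;
Execute $\nu^{\vartheta_j}_0$ for a batch of $n_j=\lceil ns_j\rceil-\lceil ns_{j-1}\rceil$ episodes.\;
Summing over this batch, set $\Sigma_j=\eps^2\sum_m\int_0^T\sigma_t^{-2}g^{\tilde\theta}(t,X^m_t)\,(\d X^m_t-\hat\theta^\top Z^m_t\,\d t)$.\;
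Set $y_j=\Sigma_j-(n_j/n)\Sigma_0$.\;
}
}
\caption{One block at scale $n$}\label{alg:block}
\end{algorithm}
\medskip

Let $\Reg^n_\theta(N)$ be the expected loss in the first $N$ episodes of the block, or in the whole block if it is shorter.

\begin{Proposition}\label{prop:block}
Let $\theta^\star\in\operatorname{int}\Theta$. With $u$ and $b$ as in Definition \ref{def:simple}, define for $s\ge1$
\[
\Upsilon(s)=\bar\mu\sqrt{\beta(\theta^\star)}\,\one_\cD(\theta^\star)+\kappa(\theta^\star)\Big(1+\sE\int_1^{s\wedge L}(u(r)-b)^2\,\d r\Big).
\]
Then
\[
\limsup_{n\to\infty,\ \theta\to\theta^\star}\ \sup_{N\ge n}\Big(\frac{\Reg^n_\theta(N)}{\sqrt n}-\Upsilon(N/n)\Big)\le0 .
\]
\end{Proposition}

\begin{proof}
We argue along an arbitrary sequence with $n\to\infty$ and $\theta\to\theta^\star$. All model parameters used in the block lie in a fixed compact set.

\emph{Step 1: reduction.}
By Lemma \ref{lem:ls}, line 1 has regret $\cO(n^{1/3})$, and $\sE|\tilde\theta-\theta|^2\le Cn^{-1/3}$. The first branch contributes at most
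\[
Cn^{4/5}n^{-1/3}+Cn\cdot n^{-3/5}=o(\sqrt n).
\]
In the second branch, $\eps$ is of order $n^{-1/4}$ and $\varrho$ is of order $n^{-1/6}$. Given $\tilde\theta$, the probing stage has regret at most
\[
\ell\big(C|\tilde\theta-\theta|+\sqrt{\varrho T/2}\big)^2 .
\]
This equals $\ell\varrho T/2=\bar\mu\,(n\beta(\tilde\theta))^{1/2}$ plus a term of expectation $\cO(n^{5/12})$. Moreover,
\begin{equation}\label{eq:fourth}
\sE\big[|\hat\theta-\theta|^4\,\big|\,\tilde\theta\big]\le C\eps^4 .
\end{equation}
So, given $\tilde\theta$, each batch episode has regret at most $C/\sqrt n$.

If $\theta^\star\notin\cD$, the probability of the second branch tends to zero, and the claim follows. Let now $\theta^\star\in\cD$. We condition on line 1, and treat $\tilde\theta$ as a deterministic sequence with $\tilde\theta\to\theta^\star$ and $\omega(\tilde\theta)\le n^{-1/5}$. We shall prove that
\begin{equation}\label{eq:goal}
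\sqrt n\times(\text{regret of one episode of batch }j)\ \to\ \kappa(\theta^\star)\,\sE(u_j-b)^2,\qquad0\le j\le J,
\end{equation}
where the right-hand side refers to \eqref{eq:simple} and $u_0=0$. This suffices. Indeed, the left-hand side is bounded and $\tilde\theta\to\theta^\star$ in probability, so the conditioning can be removed. Also, at most $n\,|(s_{j-1},s_j]\cap[0,N/n]|+1$ of the first $N$ episodes belong to batch $j$.

\emph{Step 2: the probing stage.}
Write $\bar K=\bar K(\tilde\theta)$. In this stage
\[
a_t-\bar KX_t=\big(\phi^{\tilde\theta}(t,X_t)-\bar KX_t\big)+\sqrt{\varrho/(2R_t)}\,\xi_t .
\]
The first term has $L^2(\d\sP\otimes\d t)$ norm $\cO(n^{-1/10})=o(\sqrt\varrho)$, and $\sE[X_t\xi_t]=\cO(\sqrt\varrho)$. Hence the analogue of $\Gamma$ for the regressors $(X,(a-\bar KX)/\sqrt\varrho)$ converges to a positive diagonal matrix with second entry $T/(2\bar\mu)$. The coefficients of these regressors in the drift are $A+\bar KB$ and $\sqrt\varrho\,B$. Since $\ell\varrho T/(2\bar\mu)=\eps^{-2}$, Lemma \ref{lem:ls}(3) gives
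\begin{equation}\label{eq:bn}
b^n:=(B-\hat B)/\eps\Rightarrow\cN(0,1),\qquad \theta-\hat\theta=\eps b^ne+\cO_P(n^{-1/3})=\eps b^ne+o_P(\eps).
\end{equation}
Here $\hat\theta=(\hat A,\hat B)^\top$, and the projection is inactive with probability tending to one.

\emph{Step 3: the batches.}
Write $u^n_j,y^n_j$ for the values computed by the algorithm. Let $\psi=(A-\hat A)x+(B-\hat B)\phi^{\hat\theta}$. By \eqref{eq:bn} and $\phi^{\hat\theta}-\bar Kx=o_P(1)$, we have $\psi=o_P(\eps)$. By Lemma \ref{lem:reg}(2), $\phi^{\vartheta_j}-\phi^{\hat\theta}=\eps u^n_jg^{\theta^\star}+o_P(\eps)$. In batch $j$,
\[
\d X_t-\hat\theta^\top Z_t\,\d t=\big[\psi+\eps b^n(\phi^{\vartheta_j}-\phi^{\hat\theta})\big](t,X_t)\,\d t+\sigma_t\,\d W_t .
\]
Given the past, the episodes of a batch are i.i.d., with Gaussian states whose moments are bounded.

Let $d^n$ be the mean of $\int_0^T\sigma_t^{-2}(g^{\tilde\theta}\psi)(t,X_t)\,\d t$ under the policy $\phi^{\hat\theta}$, with $\hat\theta$ held fixed. It does not depend on $j$. Passing to the policy $\phi^{\vartheta_j}$ changes the first two moments of $X_t$ by $\cO(\eps)$, and hence changes this mean by $o_P(\eps^2)$. Since $n\eps^4\beta(\theta^\star)\to1$, the drift part of $\Sigma_j$ has conditional mean $n_j\eps^2d^n+\Delta_jb^nu^n_j+o_P(1)$. Its conditional variance is $o_P(1)$.

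Write the Brownian part of $\Sigma_j$ as $\sqrt{\Delta_j}\,\zeta^n_j$. By Lyapunov's theorem, the conditional law of $\zeta^n_j$ given the past converges in probability to $\cN(0,1)$. So $(b^n,\zeta^n_0,\dots,\zeta^n_J)$ converges in law to a standard normal vector. The term $d^n$ cancels in $y^n_j$, which leaves
\[
y^n_j=\Delta_j\big(-\zeta^n_0+b^nu^n_j\big)+\sqrt{\Delta_j}\,\zeta^n_j+o_P(1),\qquad1\le j\le J .
\]
This is \eqref{eq:simple} with $c=-\zeta^n_0$. As the $F_j$ are continuous, induction gives $(b^n,u^n_j)\Rightarrow(b,u_j)$.

Finally, $\phi^{\vartheta_j}-\phi^\theta=\eps(u^n_j-b^n)g^{\theta^\star}+o_P(\eps)$. The conditional regret of an episode of batch $j$, divided by $\eps^2$, is therefore $\alpha(\theta^\star)(u^n_j-b^n)^2+o_P(1)$. It is at most $C(1+|\hat\theta-\theta|^2/\eps^2)$, so it is uniformly integrable by \eqref{eq:fourth}. Since $\sqrt n\,\eps^2\alpha(\theta^\star)\to\kappa(\theta^\star)$, this proves \eqref{eq:goal}.
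\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
\emph{Step 1: blocks with a random phase.}
Fix $\Theta$ and a simple strategy on $[1,L]$. Draw $U$ uniformly from $[0,1]$, and run Algorithm \ref{alg:block} afresh at the scales $n(i)=\lceil L^{i+U}\rceil$, $i=0,1,\dots$. Block $i\ge1$ is preceded by at least $\lceil Ln(i-1)\rceil\ge n(i)$ episodes. As losses are nonnegative, for $N\ge\lceil L\rceil$,
\[
\Reg_\theta(N)\le\sE\sum_{i:\,n(i)\le N}\Reg^{n(i)}_\theta(N).
\]
Let $\theta^\star\in\operatorname{int}\Theta$ and $\delta>0$. By Proposition \ref{prop:block}, $\Reg^n_\theta(N)\le\sqrt n\,(\Upsilon(N/n)+\delta)$ for all large $n$, all $N\ge n$, and all $\theta$ in a neighbourhood of $\theta^\star$. The remaining small blocks contribute $\cO(1)$. The function $\Upsilon$ is bounded and nondecreasing, and the points $i+U$ have Lebesgue intensity on $[0,\infty)$. Hence, uniformly on this neighbourhood,
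\begin{align*}
\Reg_\theta(N)&\le\cO(\ln N)+\int_0^{\log_LN}L^{r/2}\big(\Upsilon(NL^{-r})+\delta\big)\,\d r
\le\cO(\ln N)+\frac{\sqrt N}{\ln L}\int_1^\infty\frac{\Upsilon(s)+\delta}{s^{3/2}}\,\d s\\
&=\cO(\ln N)+\frac{2\sqrt N}{\ln L}\big(\Upsilon(1)+\delta+\kappa(\theta^\star)\cJ(u)\big).
\end{align*}

The number $\Upsilon(1)$ is locally bounded in $\theta^\star$, and does not depend on $L$ or on the strategy. For $j\in\sN$, let $\Theta$ have radius $j+1$. By \eqref{eq:gamma}, we can choose $L$ and the strategy so that the resulting algorithm $\cA_j$ has $\mathsf C(\cA_j,\theta^\star)\le\gamma_\star\kappa(\theta^\star)+1/j$ for all $|\theta^\star|\le j$. By compactness there is $C_j$ such that its regret satisfies, for all $N$ and $|\theta|\le j$,
\begin{equation}\label{eq:Aj}
\Reg_\theta(N)\le G_j(\theta)\sqrt N+C_j,\qquad G_j(\theta):=\gamma_\star\sup_{|\theta'-\theta|\le1/j}\kappa(\theta')+\frac2j .
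\end{equation}

\emph{Step 2: switching at random times.}
For $j\ge2$, choose a set $\mathcal I_j$ of $j$ positive integers, with $\max\mathcal I_j<\min\mathcal I_{j+1}$ and $2^{\min\mathcal I_j}\ge C_j$. Let $N_1=0$ and $N_j=4^{i_j}$, with $i_j$ drawn uniformly from $\mathcal I_j$, independently of everything else. The algorithm $\cA_\star$ runs a fresh copy of $\cA_j$ in episodes $N_j+1,\dots,N_{j+1}$.

Let $\cK$ lie in the ball of radius $j_0\ge2$. The episodes up to $N_{j_0}$ are bounded in number and use bounded parameters, so they cost $\cO(1)$ uniformly on $\cK$. Let $j(N)$ be the largest $j$ with $N_j<N$. Conditioning on the switching times and using \eqref{eq:Aj} gives, for $\theta\in\cK$,
\[
\Reg_\theta(N)\le C+C\,\sE\sum_{j:\,N_j<N}\sqrt{N_j}+\sqrt N\,\sE\,G_{j(N)}(\theta).
\]
The expected sum equals $\sum_{i:\,4^i<N}2^i\,\sP(i=i_j\text{ for some }j)$. These probabilities tend to zero as $i\to\infty$, so the sum is $o(\sqrt N)$. Finally, $j(N)$ exceeds a deterministic sequence that tends to infinity, and $\sup_\cK G_j$ decreases to $\gamma_\star\max_\cK\kappa$ by upper semicontinuity.
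\end{proof}

\section{Regret lower bounds}\label{sec:lower}

For $\theta^\star\notin\cD$ the lower bounds are trivial. The upper bound in Theorem \ref{thm:lower}(3) is Proposition \ref{prop:block} with $n=N$, because $\Upsilon(1)=2\kappa(\theta^\star)$ when $R\sigma^2$ is constant. So we fix $\theta^\star\in\cD$, write $\alpha,\beta,\kappa,K^\star$ for the values at $\theta^\star$, and put $e=(-K^\star,1)^\top$.

\subsection{Lower bounds for arbitrary algorithms}\label{sec:general}

\begin{proof}[Proof of Theorem \ref{thm:lower}(1)]
This is a standard two-point argument. Let $\underline\mu=\min_tR_t\sigma_t^2$ and $\mathsf C(\cA,\theta^\star)<C_*<\infty$. For large $N$, put $\eps^2=\underline\mu/(C_*\sqrt N)$ and $\theta'=\theta^\star+\eps e$. Over $N$ episodes,
\[
\mathrm{KL}(\sP_{\theta^\star}\|\sP_{\theta'})=\frac{\eps^2}2\,\sE_{\theta^\star}\sum_{m\le N}\int_0^T\frac{(a^m_t-K^\star X^m_t)^2}{\sigma_t^2}\,\d t\le\frac{\eps^2\Reg_{\theta^\star}(N)}{2\underline\mu}\le\frac12 .
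\]
By Pinsker's inequality, the event $G=\{\Loss_{\theta^\star}(N)\ge N\eps^2\alpha/4\}$ satisfies $\sP_{\theta^\star}(G)+\sP_{\theta'}(G^c)\ge1/2$. By the triangle inequality and Lemma \ref{lem:reg}, under $\sP_{\theta'}$,
\[
\Loss_{\theta^\star}(N)^{1/2}+\Loss_{\theta'}(N)^{1/2}\ge(1-o_P(1))\sqrt{N\eps^2\alpha}.
\]
Adding the two regrets gives $2C_*\sqrt N\ge(1-o(1))N\eps^2\alpha/8$. Thus $C_*^2\ge\alpha\underline\mu/16$.
\end{proof}

From now on assume (H.\ref{H2}) and $B^\star\ne0$. Then $g^{\theta^\star}=g_0x$ with $g_0=-M/R\ne0$, and $\kappa=R\sigma^2\sqrt\beta$. Suppose that for some $\gamma,\delta>0$ and all large $N$,
\begin{equation}\label{eq:hyp}
\sup_{|\theta-\theta^\star|\le\delta}\Reg_\theta(N)\le\gamma\kappa\sqrt N .
\end{equation}
For $n\in\sN$, put $\eps=(n\beta)^{-1/4}$ and $l=\ln n$, and use the local coordinates
\[
\theta=\theta(c,b)=\theta^\star+\eps b\,e+\eps^2g_0c\,(1,0)^\top .
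\]
Place the episodes one after another on a single time axis. By the occupation time formula, $X_t\ne0$ for almost every $t$, almost surely. So we may define
\[
\Xi_t=\frac{\eps^2g_0X_t}\sigma,\qquad u_t=\frac{a_t-K^\star X_t}{\eps g_0X_t},\qquad\d\tau=\Xi_t^2\,\d t,\qquad\tau(0)=0 .
\]
These satisfy the exact identities
\begin{equation}\label{eq:exact}
(\theta-\theta^\star)^\top Z/\sigma=\Xi\,(c+bu),\qquad R\,(a-K^\star X-\eps bg_0X)^2=\kappa\sqrt n\,\Xi^2(u-b)^2 .
\end{equation}
Let $\tau_N$ and $\cL_N$ be the values of $\tau$ and $\int(u-b)^2\d\tau$ after $N$ episodes. On $E_n=\{|b|+|c|\le l^3\}$, Lemma \ref{lem:reg}(2) gives
\begin{equation}\label{eq:taylor}
\|K^\theta-K^\star-\eps bg_0\|_\infty\le C\eps^2l^6 .
\end{equation}
Fix $s\ge1$. Lemma \ref{lem:reg}, \eqref{eq:hyp}--\eqref{eq:taylor} and the triangle inequality in $L^2$ yield, uniformly over $(c,b)\in E_n$,
\begin{equation}\label{eq:local}
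\sE_\theta|\tau_{\lceil ns\rceil}-s|=o(1),\qquad\sE_\theta\,\cL_{\lceil ns\rceil}\le\gamma\sqrt s+o(1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}(2) and (3)]
Let $b,c$ be independent standard normal variables, and fix $L>1$ and $\Lambda>1$. After episode $\lceil nL\rceil$, let the algorithm apply $a=K^\star X$. This does not affect \eqref{eq:local} for $s\le L$.

Under $\sQ=\sP_{\theta^\star}$, the clock $\tau$ is continuous and increases strictly to infinity. It is the quadratic variation of $\int\Xi\,\d W$, where $W$ is the driving Brownian motion under $\sQ$. We now index all processes by $s=1+\tau$. By the Dambis--Dubins--Schwarz theorem \cite[Chapter V]{RY}, this martingale becomes a Brownian motion $Y$ for the time-changed filtration $(\cF_s)$, and $u$ remains progressive. Let
\[
\varsigma=L\wedge\inf\Big\{s:\int_1^su_r^2\,\d r=\Lambda\Big\},\qquad\tilde u=u\one_{[1,\varsigma]} .
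\]
Then $\tilde u$ is a weak strategy. By Girsanov's formula and \eqref{eq:exact}, the density of $\sP_\theta$ on $\cF_\varsigma$ is the exponential \eqref{eq:density} stopped at $\varsigma$. This exponential is uniformly integrable, because its exponent has bounded quadratic variation. Since $\tilde u$ is $\cF_\varsigma$-measurable, $(b,\tilde u)$ has the same law in the LQ model as in the regression problem.

Fix $s\in[1,L]$, and let $G=E_n\cap\{1+\tau_{\lceil ns\rceil}\ge s\}$. By \eqref{eq:local}, $\sP(G)\to1$. On $G$,
\[
\int_1^s(\tilde u_r-b)^2\,\d r\le\cL_{\lceil ns\rceil}+Lb^2\one_{\{\varsigma<s\}} .
\]
On $G\cap\{\varsigma<s\}$ we have $\Lambda\le2\cL_{\lceil ns\rceil}+2Lb^2$. For large $n$ this event therefore has probability at most $C/\Lambda$, with $C$ independent of $\Lambda$. Outside $G$, the integral is at most $2\Lambda+2Lb^2$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:transfer}
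\limsup_{n\to\infty}\ \sE\int_1^s(\tilde u_r-b)^2\,\d r\le\gamma\sqrt s+C\Lambda^{-1/2}.
\end{equation}
Integrate by parts in $\cJ(\tilde u)$, and apply Lemma \ref{lem:weak} and the reverse Fatou lemma. Letting $n\to\infty$ and then $\Lambda\to\infty$ gives
\[
\cV(L)\le\gamma\big(1+\tfrac12\ln L\big).
\]
Thus $\gamma\ge\limsup_L2\cV(L)/\ln L\ge\gamma_\star$. Together with Theorem \ref{thm:upper}, this proves (2). Applied to $\cA_\star$, it also shows that the limit in \eqref{eq:gamma} exists.

For (3), suppose that \eqref{eq:hyp} holds along a sequence $N\to\infty$, with an algorithm that depends on $N$. Take $L\in\sN$ and $n=\lfloor N/L\rfloor$. Regret is nondecreasing in the number of episodes, so \eqref{eq:local} and \eqref{eq:transfer} still hold at $s=L$. By \eqref{eq:R}, $2\sqrt L-2\le\gamma\sqrt L$. Letting $L\to\infty$ gives $\gamma\ge2$.
\end{proof}

\subsection{Lower bound for plug-in algorithms}

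\begin{proof}[Proof of Theorem \ref{thm:plugin}]
We assume \eqref{eq:hyp} and show that $\gamma\ge4/\sqrt3$. This time we use a wider prior, with independent $b\sim\cN(0,l^2)$ and $c\sim\cN(0,l^4)$. We still have $\sP(E_n)\to1$. Fix an integer $L\ge2$. In this proof, $\cF_j$ is generated by the states and execution noises of the first $j$ episodes, and integrals against $\d\tau$ run over the episodes indicated by the subscript.

\emph{Step 1: the posterior.}
By \eqref{eq:exact}, $(c,b)$ is Gaussian given $\cF_j$, with precision matrix $\operatorname{diag}(l^{-4},l^{-2})+\int(1,u)^\top(1,u)\,\d\tau$. Let $\hat b_j$ and $1/I_j$ be the conditional mean and variance of $b$. The sequence $I_j$ is nondecreasing. Put $\tau'_j=l^{-4}+\tau_j$ and $\bar u_j=\int u\,\d\tau/\tau'_j$. As in \eqref{eq:identity},
\begin{equation}\label{eq:id2}
l^{-2}+l^{-4}b^2+\cL_j=I_j+\tau'_j(\bar u_j-b)^2 .
\end{equation}
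By \eqref{eq:local}, $\max_{n\le j\le nL}|\bar u_j-b|=\cO_P(1)$. Given $\cF_n$, the event $|\bar u_n-b|\ge I_n^{-1/2}/2$ has probability at least $1/2$. Hence $1/I_n=\cO_P(1)$.

\emph{Step 2: the algorithm's estimate agrees with $\hat b_j$.}
Write a candidate parameter as $\theta(c+c'-bb',b+b')$, so that $(c',b')=0$ is the true one. The log-likelihood of $j$ episodes is quadratic in $(c',b')$, with Hessian $-\cG_j$ and gradient $\cM_j$ at zero, where
\[
\cG_j=\int(1,u-b)^\top(1,u-b)\,\d\tau,\qquad\cM_j=\int(1,u-b)^\top\,\Xi\,\d W .
\]
Here $W$ is the driving noise under the true parameter. By \eqref{eq:local}, $\cG_{nL}=\cO_P(1)$. As $\cG$ is the quadratic variation of $\cM$, also $\max_{j\le nL}|\cM_j|=\cO_P(1)$.

In these coordinates the log-density of our prior has gradient $\cO_P(1/l)$ at zero and Hessian $\cO_P(l^{-2})$. For the algorithm's fixed prior, both are $\cO_P(\eps)$. The change of coordinates has determinant one, so $\det\cG_n=\tau'_nI_n+o_P(1)$. By Step 1 and monotonicity, $\cG_j^{-1}=\cO_P(1)$ uniformly in $j\ge n$.

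It follows that both posterior means equal $\cG_j^{-1}\cM_j+o_P(1)=\cO_P(1)$ in the coordinates $(c',b')$, uniformly in $n\le j\le nL$. With probability tending to one, the truncation to $\Theta$ is inactive for these $j$, and $\theta_j=\theta^\star+\eps\hat b_je+o_P(\eps)$. For a function $F$ on $[0,T]$, let $\langle F\rangle$ be its average with weight proportional to $\sE|X^{\theta^\star}_t|^2$. By Lemma \ref{lem:reg}(2),
\begin{equation}\label{eq:zj}
z_j:=\frac{\langle K^{\theta_j}-K^\star\rangle}{\eps g_0}\quad\text{satisfies}\quad\max_{n\le j\le nL}|z_j-\hat b_j|=o_P(1).
\end{equation}

\emph{Step 3: the average action.}
Fix $s\in(1,L]$ and $N=\lceil ns\rceil$. Put $\bar w_j=N^{-1}\sum_{j<m\le N}w_{mj}$. We claim that
\begin{equation}\label{eq:average}
\bar u_N=\sum_{j<N}\bar w_jz_j+o_P(1).
\end{equation}
We work under $\sP_\theta$, uniformly over $(c,b)\in E_n$. By definition,
\[
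\int(u-b)\,\d\tau=\frac{\eps^3g_0}{\sigma^2}\sum_{m\le N}\int_0^T(a^m_t-K^\star X^m_t-\eps bg_0X^m_t)X^m_t\,\d t,
\]
so errors of order $o(n^{3/4})$ in the sum are negligible. Let $h^m$ and $X^{\theta,m}$ be as in Lemma \ref{lem:reg}, and let $H_m=\sE_\theta[\int_0^T|h^m_t|^2\d t\,|\,\cF_{m-1}]$. Then $\sE_\theta\sum_{m\le N}H_m=\cO(\sqrt n)$. We replace the $m$-th summand three times, and record the total error in $L^1$.
\begin{enumerate}[(a)]
\item Replace it by $\int_0^Th^m_tX^{\theta,m}_t\d t$. By \eqref{eq:taylor} and Lemma \ref{lem:reg}(3), the error is $\cO(\sqrt n\,l^6)$.
\item Replace this by its mean given $\cF_{m-1}$. The pair $(h^m,X^{\theta,m})$ is conditionally Gaussian, so the conditional variance is at most $CH_m$, and the error is $\cO(n^{1/4})$. Since $\xi^m$ is conditionally centred and independent of $X^{\theta,m}$, the mean is $\int_0^T(K^m_t-K^\theta_t)\,\sE_\theta[X^m_tX^{\theta,m}_t|\cF_{m-1}]\,\d t$.
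\item Replace the inner expectation by $\sE|X^{\theta^\star}_t|^2$. The two differ by at most $C\sqrt t\,(\sqrt{H_m}+|\theta-\theta^\star|)$. Also $\int_0^Tt|K^m_t-K^\theta_t|^2\d t\le CH_m$, because $K^m$ is uniformly bounded and so $\Var(X^m_t|\cF_{m-1},\xi^m)\ge t/C$. The error is at most $C\,\sE_\theta\sum_m(H_m+\eps l^3\sqrt{H_m})=\cO(\sqrt n\,l^3)$.
\end{enumerate}
Using $\eps^4\beta=1/n$ and \eqref{eq:taylor}, we obtain
\[
\int(u-b)\,\d\tau=\frac Nn\Big(\sum_{j<N}\bar w_jz_j-b\Big)+o_P(1).
\]
By Step 1 the left-hand side is $s(\bar u_N-b)+o_P(1)$, and \eqref{eq:average} follows.

\emph{Step 4: the error of the average.}
By \eqref{eq:zj} and \eqref{eq:average}, $b-\bar u_N=D+U+o_P(1)$. Here $D=\sum_{j<n}\bar w_j(\hat b_n-z_j)$ is $\cF_n$-measurable, and
\[
U=\sum_{j<N}\bar w_j(b-\hat b_{j\vee n})=\sum_{j=n+1}^N\Big(\sum_{i<j}\bar w_i\Big)(\hat b_j-\hat b_{j-1})+(b-\hat b_N).
\]
The first expression shows that $\sE[U|\cF_n]=0$ and $\sE[U^4|\cF_n]\le3/I_n^2$. So $U$, and hence $D$, is $\cO_P(1)$.

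The second expression is a sum of martingale increments. The first $j$ episodes use only estimates with index below $j$, so $\sum_{i<j}\bar w_i\ge j/N$. Summation by parts gives
\begin{equation}\label{eq:U}
\sE[U^2|\cF_n]\ge\sE\Big[\sum_{j=n+1}^N\frac{j^2}{N^2}\Big(\frac1{I_{j-1}}-\frac1{I_j}\Big)+\frac1{I_N}\,\Big|\,\cF_n\Big]\ge\sE\Big[\sum_{j=n}^{N-1}\frac{2j+1}{N^2I_j}\,\Big|\,\cF_n\Big].
\end{equation}
By \eqref{eq:id2}, $\one_{E_n}\cL_N=I_N+s(D+U)^2+o_P(1)$. Fix $\Lambda,\Lambda'>0$, and let $G=\{1/I_n+|D|\le\Lambda'\}\in\cF_n$. The variables $\one_G(I_N\wedge\Lambda+s(D+U)^2)$ are uniformly integrable, and $\sE[\one_GDU]=0$. Since $\cL_N\ge0$, \eqref{eq:local} yields
\[
\limsup_{n\to\infty}\sE\big[\one_G(I_N\wedge\Lambda+sU^2)\big]\le\gamma\sqrt s .
\]
Insert \eqref{eq:U} and truncate each $1/I_j$ at $\Lambda$. The integrand is then bounded, so letting $\Lambda'\to\infty$ removes $\one_G$. With $i_n(r)=I_{\lceil nr\rceil}$, we arrive at
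\begin{equation}\label{eq:final}
\limsup_{n\to\infty}\sE\Big[i_n(s)\wedge\Lambda+\frac2s\int_1^sr\,\big(i_n(r)^{-1}\wedge\Lambda\big)\,\d r\Big]\le\gamma\sqrt s .
\end{equation}

\emph{Step 5: averaging over horizons.}
Multiply \eqref{eq:final} by $s^{-3/2}$ and integrate over $[1,L]$. The reverse Fatou lemma and Fubini's theorem give
\[
\gamma\ln L\ge\int_1^L\inf_{i>0}\Big[s^{-3/2}(i\wedge\Lambda)+\frac43s^{-1/2}\big(1-(s/L)^{3/2}\big)(i^{-1}\wedge\Lambda)\Big]\d s .
\]
For $c_1,c_2>0$ we have $c_1(i\wedge\Lambda)+c_2(i^{-1}\wedge\Lambda)\ge\min(2\sqrt{c_1c_2},c_1\Lambda,c_2\Lambda)$. Letting $\Lambda\to\infty$,
\[
\gamma\ln L\ge\frac4{\sqrt3}\int_1^L\sqrt{1-(s/L)^{3/2}}\,\frac{\d s}s\ge\frac4{\sqrt3}\Big(\ln L-\frac23\Big).
\]
Now let $L\to\infty$. The last assertion of the theorem follows from $4/\sqrt3>2.30$, Proposition \ref{prop:gamma} and Theorem \ref{thm:upper}.
\end{proof}

\appendix
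\section{Proofs of technical lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:weak}]
We first note a continuity property. Let $u^k,u$ be weak strategies on the same space, with a common bound $\Lambda$ on their energies $\int_1^L|\cdot|^2\d s$. Suppose that $\int_1^L|u^k-u|^2\d s\to0$ in $\sQ$-probability. For fixed $(c,b)$, $\cE^{u^k}\to\cE^u$ in probability, and all these variables have mean one. So they converge in $L^1(\sQ)$ by Scheff\'e's lemma. The losses converge in probability and are at most $2\Lambda+2Lb^2$. Hence $\cJ(u^k)\to\cJ(u)$.

Approximate a given $u$ in $L^2(\d\sQ\otimes\d s)$ by adapted step processes with deterministic grids and finitely many values. Set each approximation to zero from the start of the first interval on which its energy would exceed $\Lambda+1$. This changes it with vanishing probability. By continuity, we may thus assume that $u$ is such a step process, with values $u_1,\dots,u_J$.

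Let $y_j$ be the increments of $Y$ on its grid. Integrating out $(c,b)$ gives $\cJ(u)=\sE_\sQ H(u_1,y_1,\dots,u_J,y_J)$ for a Borel function $H\ge0$. Under $\sQ$, $y_j$ is independent of $\cF_{s_{j-1}}$. Backward induction over the finite set of values therefore gives Borel rules $u_j=F_j(y_1,\dots,y_{j-1})$ with no larger cost. Finally, approximate each $F_j$ almost everywhere by uniformly bounded continuous functions, and use continuity once more.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
Item (1) follows by applying It\^o's formula to $P^\theta_tX_t^2+2\eta^\theta_tX_t$ and completing the square.

For (2), the solution of \eqref{eq:riccati} exists on $[0,T]$ for every $\theta$, and the equations are polynomial in $(\theta,P,\eta)$. So the solution depends smoothly on $\theta$, and $\alpha,\beta$ are continuous. As $X^\theta_t$ has positive variance for $t>0$, they vanish only if $P^\theta\equiv\eta^\theta\equiv0$. By \eqref{eq:riccati}, this is the case excluded in (H.\ref{H1}). The derivatives $P',\eta'$ in a direction $(A',B')$ vanish at $T$ and solve
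\begin{align*}
\dot P'+2(A+BK)P'+2(A'+B'K)P&=0,\\
\dot\eta'+(A+BK)\eta'+(A'+B'K)\eta+k(B'P+BP')&=0 .
\end{align*}
At a point of $\cD$, in the direction $(-K,1)$, we have $k=0$ and $A'+B'K=0$. Hence $P'=\eta'=0$, and the derivative of $\phi^\theta$ is $-(Px+\eta)/R$.

For (3), the difference $D=X^m-X^{\theta,m}$ solves $\dot D=(A+BK^\theta)D+Bh^m$ with $D_0=0$. This gives the first bound. By the Cauchy--Schwarz inequality, we may then replace $X^m$ by $X^{\theta,m}$ in the average. These processes are i.i.d.\ and Gaussian, with moments continuous in $\theta$, so the law of large numbers in $L^2$ applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ls}]
The variation of constants formula shows that $Z$ is a Gaussian process and that, uniformly over grids,
\[
|\sE X_t-x_0|\le Ct,\qquad t/C\le\Var(X_t|\xi)\le\Var X_t\le Ct .
\]
For affine $\psi$, both $\sE\psi(t,X_t)^2$ and $(\sE\psi(t,X_t))^2+\psi_1(t)^2\Var(X_t|\xi)$ are therefore comparable to $\psi(t,x_0)^2+t\psi_1(t)^2$. Together with Lemma \ref{lem:reg} and the triangle inequality, this proves (1).

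Let $v\in\sR^2$ and $\psi=v_1x+v_2\phi^\vartheta$, so that $v^\top Z_t=\psi(t,X_t)+v_2\sqrt{\varrho/(2R_t)}\,\xi_t$. We have
\[
\sE(v^\top Z_t)^2\ge(\sE\psi(t,X_t))^2+\psi_1(t)^2\Var(X_t|\xi).
\]
Hence $\|\psi\|_\circ^2\le Cv^\top\Gamma v$, and the triangle inequality then gives $v_2^2\varrho\le Cv^\top\Gamma v$. By orthogonality,
\[
\|\psi\|_\circ^2=(v_1+v_2\bar K(\vartheta))^2\|x\|_\circ^2+v_2^2\,\omega(\vartheta).
\]
As $\bar K,\omega,\varrho$ are bounded, we conclude that $v^\top\Gamma v\ge(\omega(\vartheta)+\varrho)|v|^2/C$.

The Gaussian process $\tilde Z=\Gamma^{-1/2}Z/\sigma$ satisfies $\sE\int_0^T\tilde Z\tilde Z^\top\d t=\mathrm{Id}$. By the equivalence of Gaussian moments and Minkowski's inequality, each moment of $\int_0^T|\tilde Z|^2\d t$ is bounded by a universal constant. Put
\[
\cG=\frac1\ell\sum_m\int_0^T\tilde Z^m(\tilde Z^m)^\top\d t,\qquad\cM=\frac1{\sqrt\ell}\sum_m\int_0^T\tilde Z^m\,\d W^m .
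\]
Then $\sqrt\ell\,\Gamma^{1/2}(\theta^{\rm ls}-\theta)=\cG^{-1}\cM$ whenever $\cG$ is invertible. Independence of the episodes and the Burkholder--Davis--Gundy inequality give $\sE|\cG-\mathrm{Id}|^4\le C\ell^{-2}$ and $\sE|\cM|^4\le C$. Lyapunov's theorem gives $\cM\Rightarrow\cN(0,\mathrm{Id})$, which proves (3).

For (2), use the same formula on $\{|\cG-\mathrm{Id}|\le1/2\}$. The complement has probability at most $C\ell^{-2}$, and there $|\Pi\theta^{\rm ls}-\theta|$ is at most the diameter of $\Theta$.
\end{proof}

\end{document}
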